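\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\const}{const}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\hs}[1]{\left\Vert#1\right\Vert_{\mathrm{HS}}}

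\begin{document}

\title{A Kac Law for Randomly Perturbed Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The matrix polynomial $W_N-p(z)I_N+C(z)\oplus0$ is studied, where $W_N$ is a real Wigner matrix (GOE, or i.i.d.\ entries with all moments), $p$ is a fixed nonconstant polynomial and $C$ is a fixed matrix polynomial. The number of eigenvalues with $|\RE p(z)|>2$ is shown to be either tight or asymptotic in probability to a positive multiple of $\log N$. The constant is read off a local Smith form. For real $p$ and $C$ the same dichotomy holds for the real eigenvalues among them, with a central limit theorem in the logarithmic case. An upper bound of order $\log N$ holds simultaneously for all $p$ and $C$ of bounded size and degree. As examples, a $2\times2$ Jordan block with eigenvalue $1$ pushes asymptotically $\frac1{15\pi}\log N$ real eigenvalues past the spectral edge, and a random acoustic wave problem with matched impedance has asymptotically $\frac2{21\pi}\log N$ purely imaginary eigenvalues.
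\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Motivation}
Let $W_N$ be a real Wigner matrix whose spectrum fills $[-2,2]$. The number of its eigenvalues outside this interval is tight, and by interlacing a symmetric perturbation of rank $n$ increases it by at most $n$. Pagacz and Wojtylak \cite{PW} studied low-rank perturbations for which there is no interlacing, namely non-symmetric matrices and matrix polynomials. Most of their Wigner examples can be written as
\begin{equation}\label{model}
F_N(z)=W_N-p(z)I_N+C(z)\oplus0_{N-n},\qquad C(z)\in\Comp^{n\times n}[z],
\end{equation}
with a scalar polynomial $p$. They localise the eigenvalues by means of a deterministic limiting determinant, and count those attracted by a zero of it lying away from the unperturbed spectrum.

We ask what remains of the interlacing bound. \emph{How many eigenvalues can a fixed perturbation push past the edge of the spectrum?} In terms of stability, how many unstable modes does it create in the marginally stable system $\dot x=(W_N-2I_N)x$? It turns out that this number need not stay bounded. When it does not, it behaves like the number of real roots of a Kac polynomial.

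\subsection*{The results}
Throughout, $W_N$ is a GOE matrix or a real Wigner matrix with i.i.d.\ entries having all moments. An eigenvalue of $F_N$, i.e.\ a zero of $\det F_N$, will be called \emph{exterior} if $|\RE p(z)|>2$. Let $\NN_N$ be the number of exterior eigenvalues and $\NN_N^\Real$ the number of real ones, both with multiplicities. They are infinite if $\det F_N\equiv0$. A sequence such as $\NN_N$ is \emph{tight} if $\lim_{M\to\infty}\limsup_N\Prob(\NN_N>M)=0$.

In {\bf Section \ref{sP}} we attach to $(p,C)$ finitely many \emph{edge exponents} and study the zeros of a Gaussian model. {\bf Section \ref{sM}} contains the main results. {\bf Theorem \ref{upper}} says that, with probability tending to one, $\NN_N\le\const\log N$ for all $p$ and $C$ of given size and degree at once, with no bound on their coefficients. {\bf Theorem \ref{main}} concerns fixed $p$ and $C$. If no edge exponent exceeds $1$, then $\NN_N$ is tight. Otherwise $\NN_N/\log N$ converges in probability to a positive constant, for which we give a formula. For real $p$ and $C$ the theorem also gives the corresponding statement for $\NN_N^\Real$, together with Gaussian fluctuations.

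{\bf Section \ref{sMat}} treats matrices and pencils. For matrices the edge exponents are sizes of Jordan blocks, and {\bf Theorem \ref{matrix}} yields the following.

{\it Let $C\in\Real^{n\times n}$ be fixed and let $w_l^\pm$ be the number of its Jordan blocks of size at least $l$ with eigenvalue $\pm1$. If $w_2^+=w_2^-=0$, the number $\NN_N^\Real$ of real eigenvalues of $W_N+C\oplus0$ outside $[-2,2]$ is tight. Otherwise, in probability,
$$
\frac{\NN_N^\Real}{\log N}\longrightarrow\frac1{\sqrt\pi}\sum_{\pm}\ \sum_{l\ge2:\ w_l^\pm>0}\frac1{4l^2-1}\,\frac{\Gamma((w_l^\pm+1)/2)}{\Gamma(w_l^\pm/2)},
$$
and the fluctuations of $\NN_N^\Real$ are asymptotically Gaussian, of order $\sqrt{\log N}$.}

{\bf Section \ref{sQ}} deals with the random acoustic wave problem proposed in \cite{PW}. By {\bf Theorem \ref{acoustic}} the number of its non-oscillating modes is tight for every positive impedance but one, at which it grows like $\frac2{21\pi}\log N$.

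\subsection*{Relation to existing results}
Outliers of Wigner matrices created by eigenvalues of a non-Hermitian $C$ of modulus greater than one are described in \cite{OW,PW,Rochet}. Their number is bounded by the rank, and the Jordan structure affects only their fluctuations. Critical perturbations have been studied in the Hermitian case, see e.g.\ \cite{BWZ,BV}, where interlacing applies, and in the anti-Hermitian rank one case \cite{DE,FKP}, where the transition takes place in the bulk. Gaussian fluctuations of resolvent entries outside the spectrum underlie \cite{KY,PRS}. Here we need them jointly on all scales between $1$ and $N^{-2/3}$. A loss of a factor $N^\eps$ at the lower end would destroy both the tightness and the central limit theorem, and we avoid it by using the optimal local laws of \cite{BMP,GNTT}.

The idea that outliers become zeros of a random analytic function when the deterministic term degenerates comes from non-Hermitian ensembles \cite{BC,BCC,BP,Tao}. The logarithmic law and the central limit theorem for real roots of random polynomials are due to Kac \cite{Kac} and Maslova \cite{Maslova}, and the stationary process behind them appears in \cite{DPSZ}. The closest random matrix result known to us is the logarithmic number of real eigenvalues of a truncated Haar orthogonal matrix \cite{Forrester,KSZ}. It rests on an exact joint density, and was related to purely imaginary resonances in \cite{MPMB}. Our way of selecting a dominant minor is that of Lidskii's perturbation theory, see \cite{MBO}. To our knowledge, no logarithmic law of this kind was known for fixed perturbations of Wigner matrices, even in the Gaussian case.

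\subsection*{The outcome}
For the model \eqref{model} the paper provides:
\begin{itemize}
\item a substitute for interlacing at the edge, in which the rank is replaced by a multiple of $\log N$, and this order is optimal;
\item a classification of the fixed perturbations which attain this order, with constants that do not depend on the distribution of the entries.
\end{itemize}
The limits are in probability or in distribution, and convergence of moments is not claimed. The central limit theorem is proved only for $\NN_N^\Real$.

\section{Preliminaries}\label{sP}

We write $a\lesssim b$ for $a\le\const\cdot b$, and $c$ stands for small positive constants. Unless indicated, constants do not depend on $N$ or on the parameters $L$ and $j$ introduced below. The operator norm is $\norm\cdot$, and $\sigma$ is always a sign $\pm1$.

\subsection{Linear algebra}
Let $m$ be the Stieltjes transform of the semicircle law. The map
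$$
\Lambda(\kappa)=1+\kappa+\frac1{1+\kappa}=2+\frac{\kappa^2}{1+\kappa}
$$
is a bijection of $\{|1+\kappa|>1\}$ onto $\Comp\setminus[-2,2]$, and $m(\Lambda(\kappa))=-1/(1+\kappa)$.

Let $p$ be nonconstant. On a small half-disc $\{\RE\kappa>0,\ |\kappa|<c\}$ the equation $p(z)=\sigma\Lambda(\kappa)$ has $\deg p$ distinct analytic solutions $z(\kappa)$. They are convergent power series in $\kappa^{1/a}$ for some integer $a\geq 1$.

\begin{definition}
Each of the $2\deg p$ pairs $b=(\sigma,z(\cdot))$ is called a \emph{branch}. We put
$$
K_b(\kappa)=\sigma C(z(\kappa))-(1+\kappa)I_n
$$
and fix a local Smith form
\begin{equation}\label{smith}
U(\kappa)^\top K_b(\kappa)V(\kappa)=\diag(\kappa^{r_{b,1}},\dots,\kappa^{r_{b,n}}),\qquad\infty\ge r_{b,1}\ge\dots\ge r_{b,n}\ge0.
\end{equation}
Here $U$ and $V$ are convergent power series in $\kappa^{1/a}$, invertible at $0$, and $\kappa^\infty=0$. The numbers $r_{b,k}$ are the \emph{edge exponents}. The \emph{edge minor} $P_{b,k}(G)$ is the leading principal $k\times k$ minor of $U(0)^\top GV(0)$, regarded as a polynomial in a symmetric matrix $G$.

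If $p$ and $C$ have real coefficients, a branch is \emph{real} when $z(\kappa)\in\Real$ for $\kappa>0$, and then we choose $U$ and $V$ real. On the other branches $z(\kappa)\notin\Real$ for all small $\kappa>0$.
\end{definition}

\begin{lemma}\label{minor}
An edge minor $P=P_{b,k}$, $1\le k\le n$, is nonzero, homogeneous of degree $k$ and square-free. If it is real, it takes both signs on real symmetric matrices.
\end{lemma}

\begin{proof}
Consider the spans of the first $k$ columns of $U(0)$ and of $V(0)$. Take a basis $(w_i)$ of their intersection and complete it by $(u_l)$ and by $(v_l)$ to bases of the two spans. All these vectors are linearly independent. Hence there is a complex symmetric $G$ whose only nonzero pairings between them are $w_i^\top Gw_i=u_l^\top Gv_l=v_l^\top Gu_l=1$, and then $P(G)\ne0$.

Being a determinant, $P$ is affine along every direction $xx^\top$, $x\in\Real^n$, and these directions span the symmetric matrices. A repeated factor of $P$ would be constant along all of them, hence constant. Finally, $P$ is nonconstant on some real line with such a direction, so a real $P$ changes sign on it.
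\end{proof}

Write $W_N=\begin{bmatrix}W^0&B^\top\\B&W'\end{bmatrix}$ with $W^0\in\Real^{n\times n}$, and put
$$
R^\sigma(\lambda)=(\sigma W'-\lambda)^{-1},\qquad S^\sigma=\sigma W^0-B^\top R^\sigma B,\qquad g^\sigma=S^\sigma+mI_n.
$$
If $\sigma p(z)=\lambda$, the Schur complement formula gives
\begin{equation}\label{schur}
\det(\sigma F_N(z))=\det(\sigma W'-\lambda)\,\det\big(\sigma C(z)-\lambda I_n+S^\sigma(\lambda)\big).
\end{equation}
On a branch $b$, with $\lambda=\Lambda(\kappa)$, the last factor equals $\det(K_b(\kappa)+g^\sigma(\lambda))$.

We will also use the following form of Jensen's inequality. If $f$ is analytic on an open disc $\mathcal D$ and $\mathcal K\subset\mathcal D$ is compact, then
\begin{equation}\label{jensen}
\#\{\text{zeros of $f$ in }\mathcal K\}\le\const(\mathcal D,\mathcal K)\,\log\frac{\sup_{\mathcal D}|f|}{\sup_{\mathcal K}|f|}.
\end{equation}

\subsection{Probability theory}
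The standing assumption is the following.
\begin{itemize}
\item[(a1)] $W_N$ is real symmetric, and the variables $\sqrt N(W_N)_{il}$, $i\le l$, are independent copies of a fixed variable with mean $0$, variance $1$ and all moments finite; or $W_N$ is a GOE matrix with off-diagonal variance $1/N$.
\end{itemize}
Let $R(\lambda)=(W_N-\lambda)^{-1}$, $s=N^{-1}\tr R$ and $\eta=|\IM\lambda|$. We need four known facts. The second and third hold with probability tending to one.
\begin{itemize}
\item[(F1)] There is $\eta_*\in(0,1)$ such that $\Ex|s(\lambda)-m(\lambda)|\lesssim(N\eta)^{-1}$ whenever $N^{-9/10}\le\eta\le\eta_*$ and $|\RE\lambda|\le2+\eta$.
\item[(F2)] $\max_i|R_{ii}(\lambda)|\lesssim1$ simultaneously for $|\RE\lambda|\le3$ and $N^{-9/10}\le\eta\le1$.
\item[(F3)] For each fixed $\delta>0$, $|s-m|\lesssim N^{-9/10}$ on $\{\dist(\lambda,[-2,2])\ge\delta\}$.
\item[(F4)] $N^{2/3}\big|\norm{W_N}-2\big|$ is tight.
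\end{itemize}
Fact (F1) is \cite[Theorem 1.1(i)]{GNTT}, and \cite[Theorem 1.1, Remark 1.3]{BMP} for the GOE. Facts (F2) and (F3) follow from the local semicircle law and rigidity \cite[Section 2]{BK}, and (F4) from edge universality \cite{LY}. The matrix $\sigma W'$ is $(1-n/N)^{1/2}$ times a matrix satisfying (a1), and $|m'(\lambda)|\le\dist(\lambda,[-2,2])^{-1}$. Hence the four facts also hold for $\sigma W'$, $R^\sigma$ and $s^\sigma:=N^{-1}\tr R^\sigma$, if in (F1) and (F2) we keep to $|\RE\lambda|\le2$ and $\eta\le\eta_*$, with a smaller $\eta_*$.

\subsection{The Gaussian model}
Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices with the norm $|G|^2=\frac12\tr G^2$. Let $G_1,G_2$ be independent standard Gaussian vectors in $\mathcal S$, and let $\mathcal B$ be a two-sided standard Brownian motion in $\mathcal S$. The function
\begin{equation}\label{Ydef}
Y(t)=\sqrt2\int_\Real e^{(s-t)/2}\exp(-e^{s-t})\,d\mathcal B(s),\qquad|\IM t|<\pi/2,
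\end{equation}
is analytic. It is stationary and ergodic under real shifts, and
$$
\Ex\,Y_{uv}(t)Y_{u'v'}(t')=(\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'})\sech\frac{t-t'}2.
$$
By $Y^+$ and $Y^-$ we denote independent copies of $Y$. For $j\in\mathbb Z$ let $\mathcal I_j=[j-\frac12,j+\frac12]$ and $D_j(\varrho)=\{|t-j|\le\varrho\}$. For a polynomial $\Phi(v,G)$ in a scalar and a symmetric matrix, and a function $\widetilde Y$ with complex symmetric values, put
$$
\Phi_j[\widetilde Y](t)=\Phi\big(e^{j-t},e^{(t-j)/2}\widetilde Y(t)\big).
$$

\begin{lemma}\label{H}
Fix an integer $D\ge n$ and finitely many edge minors. There is a functional $H\geq1$ such that the variables $H_j=H(Y(\cdot+j))$ satisfy $\Prob(H_j>x)\lesssim e^{-cx}$ and have the following properties.
\begin{enumerate}
\item[(i)] Let $\widetilde Y$ be analytic with $\Vert\widetilde Y-Y\Vert\le e^{-H_j}$ on $D_j(1.1)$. Then $\Vert\widetilde Y\Vert\le e^{H_j}$ there, and for every $\Phi$ of degree at most $D$ with a unit coefficient vector
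$$
\sup_{D_j(1.1)}|\Phi_j[\widetilde Y]|\le e^{H_j},\qquad\sup_{\mathcal I_j}|\Phi_j[\widetilde Y]|\ge e^{-H_j}.
$$
In particular, $\Phi_j[\widetilde Y]$ has at most $\const H_j$ zeros in $D_j(1)$.
\item[(ii)] For each of the minors $P$, the function $f=P(Y)$ satisfies $|f|>e^{-H_j}$ on $\mathcal I_j\pm\ii\pi/4$ and at the ends of $\mathcal I_j$.
\item[(iii)] If $P$ is real, then $|f|+|f'|>e^{-H_j}$ on $\mathcal I_j$. Moreover, let $\tilde f$ be analytic, real on $\mathcal I_j$, and such that $|\tilde f-f|\le\frac18e^{-H_j}$ on $D_j(1.1)$. Then $f$ and $\tilde f$ have equally many zeros in $\mathcal I_j$, all simple.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j=0$. Call a nonnegative variable \emph{tame} if the probability that it is at most $\delta$ is $\lesssim\delta^c$. We will find finitely many tame variables $\chi$, and $H$ will be a large multiple of $1+\sum\log^+(1/\chi)$. The first is $1/\mathcal M$, where $\mathcal M=2+\sup_{D_0(1.1)}\norm Y$. By the Carbery--Wright inequality \cite{CW}, the modulus of a nonzero polynomial in a nondegenerate Gaussian vector is tame. This covers $|f(\pm\frac12)|$.

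For (i), let $\Phi^1,\dots,\Phi^M$ be the monomials of degree at most $D$. They are linearly independent, so there are distinct $s_1,\dots,s_M\in\mathcal I_0$ for which
$$
\mathcal V(Y)=\det\big[\Phi^i_0[Y](s_l)\big]_{i,l=1}^M
$$
is a nonzero polynomial in $(Y(s_l))_l$. This vector is nondegenerate, because $\sech$ has a positive Fourier transform. Hence $|\mathcal V(Y)|$ is tame. If $\Vert\widetilde Y-Y\Vert\le c\mathcal M^{-DM}\min(1,|\mathcal V(Y)|)$, then $|\mathcal V(\widetilde Y)|\ge|\mathcal V(Y)|/2$, and Cramer's rule gives
$$
\max_l|\Phi_0[\widetilde Y](s_l)|\gtrsim|\mathcal V(Y)|\mathcal M^{-DM}.
$$
Also $|\Phi_0[\widetilde Y]|\lesssim\mathcal M^D$ on $D_0(1.1)$. The bound on the zeros follows from \eqref{jensen}.

For (ii), let $\Upsilon(s)=(\RE Y,\IM Y)(s\pm\ii\pi/4)$ and $\Xi(G,G')=P(G+\ii G')$. For (iii), let $\Upsilon=(Y,Y')$ and $\Xi(G,G')=(P(G),\langle\nabla P(G),G'\rangle)$. We must show that $\min_{\mathcal I_0}|\Xi(\Upsilon)|$ is tame. In both cases $\Upsilon$ is a smooth stationary Gaussian path in $\mathcal S^2$ with a nondegenerate marginal, and $\Xi$ is homogeneous. The cone $\Sigma=\{\Xi=0\}$ has codimension at least $2$; in case (iii) this holds because $P$ is square-free. The $\eps$-neighbourhood of such an algebraic set has volume $\lesssim\eps^2$ in the unit ball \cite{Wongkew}, so by scaling
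$$
\Prob\big(\dist(\Upsilon(s),\Sigma)\le\eps\big)\lesssim\eps^2.
$$
The \L ojasiewicz inequality \cite[Section 2.6]{BCR} and homogeneity give $\alpha>0$ such that $\dist(x,\Sigma)\lesssim\varrho|\Xi(x)|^\alpha$ for $|x|\le\varrho$, $\varrho\ge1$. For $\delta<1$ put $h=\delta^\alpha$ and $\varrho=h^{-1/4}$. If $|\Upsilon|+|\Upsilon'|\le\varrho$ on $\mathcal I_0$ and $\min|\Xi(\Upsilon)|\le\delta$, then $\dist(\Upsilon,\Sigma)\lesssim\varrho h$ at some point of a fixed $h$-net of $\mathcal I_0$. Therefore
$$
\Prob\big(\min\nolimits_{\mathcal I_0}|\Xi(\Upsilon)|\le\delta\big)\lesssim\varrho^{-2}+h^{-1}(\varrho h)^2=2\delta^{\alpha/2}.
$$

For the last claim let $\delta=e^{-H_0}$. By Cauchy's estimate, $|\tilde f-f|$ and $|\tilde f'-f'|$ are less than $\delta/2$ on $\mathcal I_0$. On each component of $\{t\in\mathcal I_0:|f|\le\delta/2\}$ we have $|f'|>\delta/2$, and $f$ runs between $-\delta/2$ and $\delta/2$. So each of $f,\tilde f$ has exactly one zero there, which is simple. Neither vanishes elsewhere in $\mathcal I_0$.
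\end{proof}

For an edge minor $P$, a real interval $\mathcal I$ and $\theta\in\{0,\pi/4\}$, let $Z^\theta_P(Y;\mathcal I)$ be the number of zeros of $P(Y)$ in $\mathcal I+\ii[-\theta,\theta]$. It has all moments, by Lemma \ref{H}(i). Define
\begin{equation}\label{rho}
\rho_\theta(P)=\frac{\Ex\,\#\{x\in\Comp:\ P(G_1+xG_2)=0,\ 2|\IM x|\le(1+|x|^2)\sin\theta\}}{2\pi\cos\theta}.
\end{equation}
Thus $2\pi\rho_0(P)$ is the mean number of real eigenvalues of a $k\times k$ Gaussian pencil. We have $\rho_{\pi/4}(P)>0$, since all the roots are near $0$ when $P(G_2)\neq0$ and $G_1$ is small. For real $P$ also $\rho_0(P)>0$, since $P$ changes sign.

\begin{proposition}\label{gauss}
{\rm(i)} We have $\Ex Z_P^\theta(Y;\mathcal I)=\rho_\theta(P)|\mathcal I|$, and $Z_P^\theta(Y;\mathcal I)/|\mathcal I|\to\rho_\theta(P)$ in probability as $|\mathcal I|\to\infty$.

{\rm(ii)} Take a finite nonempty list of real edge minors $P_i$, signs $\sigma_i$ and numbers $0\le a_i<a_i'\le\frac13$, and put
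$$
\mathcal Z_N=\sum_iZ^0_{P_i}\big(Y^{\sigma_i};[a_i\log N,a_i'\log N]\big).
$$
Then $\Var\mathcal Z_N/\log N\to\varsigma^2\in(0,\infty)$, and $(\mathcal Z_N-\Ex\mathcal Z_N)/\sqrt{\log N}$ converges in distribution to $\mathrm N(0,\varsigma^2)$.
\end{proposition}

\begin{proof}
(i) We use the method of \cite{EK}: the mean counting measure of the zeros of $f$ is the distributional Laplacian of $\frac1{2\pi}\Ex\log|f|$. Fubini's theorem applies below, because $\Ex\big|\log|f|\big|$ is locally bounded by \cite{CW}. Put
$$
h(\phi)=\Ex\log|P(G_1\cosh\phi+\ii G_2\sinh\phi)|.
$$
For $f_0(\tau)=P(G_1\cos\tau+G_2\sin\tau)$ we have $\Ex\log|f_0(\tau)|=h(\IM\tau)$. So the even function $h$ is convex, and $f_0$ has on average $h'(\phi+)$ zeros in $[0,\pi)+\ii[-\phi,\phi]$. Under $x=\tan\tau$ these are the roots of $P(G_1+xG_2)$ with $2|\IM x|\le(1+|x|^2)\tanh2\phi$.

Comparing covariances, $Y(s+\ii\theta)$ has the law of $G_1\cosh\phi+\ii G_2\sinh\phi$, where $\tanh2\phi=\sin\theta$. Thus $\Ex\log|P(Y(s+\ii\theta))|=h(\phi(\theta))$, and $\phi'(\theta)=1/(2\cos\theta)$. The mean number of zeros per unit length is $\frac1\pi h'(\phi+)\phi'(\theta)=\rho_\theta(P)$. The convergence follows from the ergodic theorem.

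(ii) Cut $[0,\frac13\log N]$ at all the points $a_i\log N$ and $a_i'\log N$. Up to an error bounded in $L^2$, each piece contributes a partial sum of a stationary sequence $(\chi_j)$. Here $\chi_j$ is the number of zeros in $\mathcal I_j$ of a fixed list of functions $P_i(Y^{\sigma_i})$. Let $\chi_j^l$ be its conditional expectation given the Brownian increments on $[j-l,j+l]$. By \eqref{Ydef}, resampling the other increments changes $Y^\pm$ on $D_j(1.1)$ by $O(e^{-l/2})$ in mean. By Lemma \ref{H}(iii) this changes $\chi_j$ with probability $O(e^{-cl})$. As $\chi_j$ has all moments,
$$
\Vert\chi_j-\chi_j^l\Vert_{L^2}\lesssim e^{-cl}.
$$
Consequently, covariances decay exponentially, $\Var\mathcal Z_N/\log N$ has a finite limit $\varsigma^2$, and $\Var\sum_j(\chi_j-\chi_j^l)\lesssim le^{-cl}\log N$. The variables $\chi_j^l$ are $2l$-dependent, and the pieces become independent after removing $O(l)$ terms. We apply the central limit theorem for finitely dependent stationary sequences and let $l\to\infty$.

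It remains to see that $\varsigma^2>0$. Let $P$ be real and let $\Sigma$ be the smooth part of $\{P=0\}\subset\mathcal S$, with unit normal $\mathbf n$. By Lemma \ref{H}(iii) the path $Y$ meets $\{P=0\}$ only in $\Sigma$, and transversally. The weighted Kac--Rice formula (see \cite{Stecconi}) gives
$$
\Ex\big[Z^0_P(Y;\mathcal I)|Y(s)|^2\big]=\int_{\mathcal I}\int_\Sigma\Ex\Big[|Y(s)|^2\,|\langle Y'(t),\mathbf n(x)\rangle|\ \Big|\ Y(t)=x\Big]\varphi(x)\,dx\,dt,
$$
where $\varphi$ is the standard Gaussian density and $dx$ is the surface measure. The same formula holds without the weight $|Y(s)|^2$.

The vectors $x=Y(t)$ and $y=2Y'(t)$ are independent and standard. With $n_*=\dim\mathcal S$, $u=\sech\frac{s-t}2$ and $\tilde u=u\tanh\frac{s-t}2$, Gaussian regression gives
$$
\Ex\big[|Y(s)|^2-n_*\mid x,y\big]=u^2(|x|^2-n_*)+\tilde u^2(|y|^2-n_*)+2u\tilde u\langle x,y\rangle.
$$
Consider the probability measure proportional to $|\langle y,\mathbf n(x)\rangle|\varphi(x)\varphi(y)\,dx\,dy$ on $\Sigma\times\mathcal S$. Under it $|x|^2$ has mean $n_*-1$, because $\Sigma$ is a cone of that dimension. Further, $|y|^2$ has mean $n_*+1$ and $\langle x,y\rangle$ has mean $0$. Since $\tilde u^2-u^2=-u^4$, we obtain
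$$
\Cov\big(Z_P^0(Y;\mathcal I),|Y(s)|^2\big)=-\rho_0(P)\int_{\mathcal I}\sech^4\frac{s-t}2\,dt.
$$
Hence $Q_N=\sum_\sigma\int_0^{\frac13\log N}|Y^\sigma(s)|^2ds$ satisfies $|\Cov(\mathcal Z_N,Q_N)|\gtrsim\log N$, while $\Var Q_N\lesssim\log N$. The Cauchy--Schwarz inequality yields $\Var\mathcal Z_N\gtrsim\log N$.
\end{proof}

\section{Main results}\label{sM}

\subsection{The resolvent}
The $n\times n$ corner of $(\sigma W_N-\lambda)^{-1}$ equals $(m^{-1}I_n+g^\sigma)^{-1}$, so $g^\sigma$ measures the deviation of the resolvent from its limit law. We study it on a logarithmic scale, putting
$$
\kappa=e^{-t},\qquad Y_N^\sigma(t)=\sqrt{2N\kappa}\;g^\sigma(\Lambda(\kappa)),\qquad T=\tfrac13\log N.
$$
The values $t=0$ and $t=T$ correspond to distances of order $1$ and $N^{-2/3}$ from the edge. For a large integer $L$ let
$$
J_L=\mathbb Z\cap[L,T-L],\qquad d_j=\min(j,T-j),\qquad\kappa_j=e^{-j},\qquad\nu_j=N\kappa_j^3=e^{3(T-j)}.
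$$
We say that an event depending on $L$ and $N$ holds \emph{typically} if its probability satisfies $\lim_{L\to\infty}\liminf_{N\to\infty}\Prob=1$. For example, events which fail with probabilities $O(e^{-cd_j})$ typically hold for all $j\in J_L$ at once. Below, $L$ is always large and $N$ is large in terms of $L$.

\begin{proposition}\label{coupling}
Assume {\rm(a1)}. For each $L$ and $N$ one can define $W_N$ and the pair $(Y^+,Y^-)$ on one probability space so that typically $\norm{W'}\le2+LN^{-2/3}$ and
$$
\sup_{D_j(1.1)}\norm{Y_N^\sigma-Y^\sigma}\le e^{-d_j/8},\qquad j\in J_L,\quad\sigma=\pm1.
$$
\end{proposition}

\begin{proof}
\emph{I: Estimates for the matrix $W'$.}
We drop $\sigma$ where possible and put $\Delta=s^\sigma-m$ and $\eta_0=2LN^{-2/3}$. Define
\begin{align*}
\Omega&=\{\eta_0\le|\lambda-2|\le\eta_*,\ |\arg(\lambda-2)|\le3\},\\
\Omega_j&=\{e^{-3}\kappa_j^2\le|\lambda-2|\le e^3\kappa_j^2,\ |\arg(\lambda-2)|\le2.9\},\qquad j\in J_L.
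\end{align*}
Then $\Lambda(e^{-t})\in\Omega_j\subset\Omega$ for $t\in D_j(1.4)$. Let $\mathcal A$ be the event that $\norm{W'}\le2+\eta_0/2$, that (F2) holds, and that (F3) holds on the outer arc of $\partial\Omega$. It holds typically.

For $\lambda\in\Omega$, $r=|\lambda-2|$ and real $x\le2+\eta_0/2$, the distances $|x-\lambda|$ and $|x-2-\ii r|$ are comparable. Hence the Stieltjes transform $s_\mu$ of any finite measure $\mu$ on $(-\infty,2+\eta_0/2]$ satisfies
\begin{equation}\label{herglotz}
|s_\mu(\lambda)-s_\mu(2+\ii r)|+r\int\frac{d\mu(x)}{|x-\lambda|^2}\lesssim\IM s_\mu(2+\ii r).
\end{equation}
Since $\IM m(2+\ii r)\lesssim\sqrt r$, on $\mathcal A$ we get $|\Delta|\lesssim\sqrt{\eta_0}+|\Delta(2+\ii\eta_0)|$ on the inner arc of $\partial\Omega$. Fact (F1) applies at $2+\ii\eta_0$ and on the two straight parts of $\partial\Omega$. Cauchy's formula on $\partial\Omega$ now gives
$$
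\Ex\Big[\mathbf 1_{\mathcal A}\sup_{\Omega_j}|\Delta|\Big]\lesssim\frac{\eta_0^{3/2}+N^{-1}}{\kappa_j^2}+\int_{\eta_0}^{\eta_*}\frac{dr}{Nr(r+\kappa_j^2)}+N^{-9/10}\lesssim\kappa_j\nu_j^{-9/10}.
$$
Here the first two terms are $O(\kappa_j(L^{3/2}+\log\nu_j)/\nu_j)$, and $\nu_j\ge e^{3L}$. By Markov's inequality, typically
\begin{equation}\label{Delta}
\sup_{\Omega_j}|\Delta|\le\kappa_j\nu_j^{-3/4},\qquad j\in J_L.
\end{equation}
We condition on a matrix $W'$ for which $\mathcal A$ and \eqref{Delta} hold with both signs. By \eqref{herglotz}, on $\Omega_j$ we have
\begin{equation}\label{Rbounds}
\norm R\lesssim\kappa_j^{-2},\qquad|R_{ii}|\lesssim1,\qquad\norm{Re_i}^2\lesssim\kappa_j^{-2},\qquad\hs R^2\lesssim N/\kappa_j.
\end{equation}

\emph{II: Reduction to quadratic forms.}
Let $X=\sqrt NB$, with rows $x_i^\top$, and let $A^\sigma(t)$ be the off-diagonal part of $-\sqrt{2\kappa/N}\,R^\sigma(\Lambda(\kappa))$. Then
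$$
Y_N^\sigma-X^\top A^\sigma X=\sqrt{2N\kappa}\,\Big(\sigma W^0-\Delta I_n-\frac1N\sum_iR_{ii}(x_ix_i^\top-I_n)\Big).
$$
Put $\eps_j=e^{-d_j/2}$, so that $\kappa_j^{1/2}\le\eps_j$ and $\nu_j^{-1/4}\le\eps_j$. At every point of $D_j(1.3)$ the right-hand side is $O(\eps_j)$ in $L^2$. By Cauchy's formula and Markov's inequality, typically its norm is at most $e^{-d_j/4}$ on all the discs $D_j(1.1)$. So it suffices to couple $X^\top A^\sigma X$ with $Y^\sigma$.

Let $t\in D_j(1.3)$ and $t'\in D_{j'}(1.3)$. From \eqref{Rbounds},
\begin{equation}\label{Abounds}
\hs{A^\sigma(t)}\lesssim1,\qquad\norm{A^\sigma(t)}\lesssim\nu_j^{-1/2}\le\eps_j^2,\qquad\norm{A^\sigma(t)e_i}\lesssim N^{-1/3}.
\end{equation}
We claim that also
\begin{equation}\label{cov}
\tr A^\sigma(t)A^{\sigma'}(t')=\delta_{\sigma\sigma'}\sech\frac{t-t'}2+O(\eps_j\eps_{j'}).
\end{equation}
Restoring the diagonals costs $O(\sqrt{\kappa_j\kappa_{j'}})$, so we consider $2\sqrt{\kappa\kappa'}N^{-1}\tr R^\sigma(\lambda)R^{\sigma'}(\lambda')$, where $\lambda=\Lambda(\kappa)$ and $\lambda'=\Lambda(\kappa')$. For $\sigma\ne\sigma'$ the normalised trace equals $-(s^\sigma(\lambda)+s^{\sigma'}(\lambda'))/(\lambda+\lambda')=O(1)$. For $\sigma=\sigma'$ it is the divided difference of $m+\Delta$. We have
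$$
\frac{m(\lambda)-m(\lambda')}{\lambda-\lambda'}=\frac1{\kappa+\kappa'+\kappa\kappa'}=\frac1{\kappa+\kappa'}+O(1),\qquad\frac{2\sqrt{\kappa\kappa'}}{\kappa+\kappa'}=\sech\frac{t-t'}2.
$$
If $j\le j'$, then $|\lambda-\lambda'|\gtrsim\kappa_j^2\min(1,|t-t'|)$. By \eqref{Delta}, together with Cauchy's estimate when $|t-t'|\le0.05$, the contribution of $\Delta$ is
$$
\lesssim\sqrt{\kappa_j\kappa_{j'}}\,\kappa_j^{-2}\kappa_{j'}\nu_{j'}^{-3/4}=\nu_j^{-1/2}\nu_{j'}^{-1/4}\le\eps_j\eps_{j'}.
$$
This proves \eqref{cov}.

\emph{III: Comparison in total variation.}
Consider indices $\alpha=(\sigma,j,l,u,v)$ with $j\in J_L$, $l\ge0$ and $u\le v\le n$. Let $\xi_\alpha$ be $e^{d_j/4}(1.2)^l$ times the $l$-th Taylor coefficient of $(X^\top A^\sigma X)_{uv}$ at $t=j$. Define $\xi'_\alpha$ in the same way from $Y^\sigma_{uv}$. If $x$ is the vector of all entries of $X$, then $\xi_\alpha=x^\top M_\alpha x$. Here $M_\alpha$ is the weighted Taylor coefficient of $A^\sigma\otimes\frac12(e_ue_v^\top+e_ve_u^\top)$, a real symmetric matrix with zero diagonal. Put $\omega_\alpha=e^{d_j/4}(12/13)^l$ and $\eps_\alpha=\eps_j$. Cauchy's estimates turn \eqref{Abounds} and \eqref{cov} into
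\begin{gather*}
\hs{M_\alpha}\lesssim\omega_\alpha,\qquad\norm{M_\alpha}\lesssim\omega_\alpha\eps_\alpha^2,\qquad\norm{M_\alpha e_i}\lesssim\omega_\alpha N^{-1/3},\\
|2\tr M_\alpha M_\beta-\Ex\xi'_\alpha\xi'_\beta|\lesssim\omega_\alpha\omega_\beta\eps_\alpha\eps_\beta.
\end{gather*}
Note that $\sum\omega_\alpha\lesssim N^{1/24}$ and $\sum\omega_\alpha\eps_\alpha\lesssim e^{-L/4}$.

Let $\Gamma$ and $\Gamma'$ be sequences of i.i.d.\ standard normal variables, independent of $W_N$ and of $(Y^+,Y^-)$, respectively. We estimate the total variation distance between $\xi+\Gamma$ and $\xi'+\Gamma'$. It suffices to compare $\Ex\psi(\xi)$ with $\Ex\psi(\xi')$ for $\psi(y)=\Prob(y+\Gamma\in\mathcal E)$, where $\mathcal E$ is a Borel set depending on finitely many coordinates. Each partial derivative of $\psi$ of order at most three is bounded by an absolute constant.

First we replace the entries of $x$ by standard normal variables, one at a time, following Lindeberg. The vector $\xi$ is affine in the $i$-th entry, with slope $(2(M_\alpha x)_i)_\alpha$ independent of that entry. By Taylor's formula and Minkowski's inequality the total error is
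$$
\lesssim\sum_i\Big(\sum_\alpha\norm{M_\alpha e_i}\Big)^3\lesssim N^{-1/3}\Big(\sum_\alpha\omega_\alpha\Big)\Big(\sum_\alpha\hs{M_\alpha}\Big)^2\lesssim N^{-5/24}.
$$
For Gaussian $x$ and smooth $f$, integration by parts gives $\Ex\,\xi_\alpha f(\xi)=\sum_\beta\Ex[2x^\top M_\alpha M_\beta x\,\partial_\beta f(\xi)]$. Taking $\xi'$ independent of $\xi$ and differentiating $\Ex\psi(\sqrt u\,\xi+\sqrt{1-u}\,\xi')$ in $u$, as in \cite[Chapter 6]{NP}, we obtain
$$
|\Ex\psi(\xi)-\Ex\psi(\xi')|\lesssim\sum_{\alpha,\beta}\Ex\big|2x^\top M_\alpha M_\beta x-\Ex\xi'_\alpha\xi'_\beta\big|\lesssim\Big(\sum_\alpha\omega_\alpha\eps_\alpha\Big)^2\lesssim e^{-L/2}.
$$
In the second step we used
$$
\Var(x^\top M_\alpha M_\beta x)\le2\tr M_\alpha^2M_\beta^2\le2\norm{M_\alpha}\hs{M_\alpha}\norm{M_\beta}\hs{M_\beta}.
$$

Now we average over $W'$, setting $\xi=0$ when $\mathcal A$ or \eqref{Delta} fails. A maximal coupling, extended by the gluing lemma, puts $(W_N,\Gamma)$ and $(Y^+,Y^-,\Gamma')$ on one space so that typically $\xi+\Gamma=\xi'+\Gamma'$. On this event
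$$
\sup_{D_j(1.1)}\Vert X^\top A^\sigma X-Y^\sigma\Vert\lesssim e^{-d_j/4}\sum_{l,u,v}(11/12)^l\big(|\Gamma_\alpha|+|\Gamma'_\alpha|\big).
$$
By Markov's inequality the right-hand side is typically at most $e^{-d_j/6}$ for all $j\in J_L$, which finishes the proof.
\end{proof}

\subsection{The spectrum}
For an exterior eigenvalue $z$ there is a unique pair $(\sigma,\kappa)$ with $\sigma p(z)=\Lambda(\kappa)$, $\RE\Lambda(\kappa)>2$ and $|1+\kappa|>1$. Write $\kappa=e^{-t}$ with $|\IM t|\le\pi$, and call $\RE t$ the \emph{level} of $z$. Since $\arg(\Lambda(\kappa)-2)=2\arg\kappa-\arg(1+\kappa)$, for large $\RE t$ and $|1+\kappa|>1$ we have
\begin{equation}\label{sector}
|\IM t|\le\tfrac\pi4-|\kappa|\ \Longrightarrow\ \RE\Lambda(\kappa)>2\ \Longrightarrow\ |\IM t|\le\tfrac\pi4+|\kappa|.
\end{equation}
In particular, an exterior eigenvalue of level in $\mathcal I_j$, $j\in J_L$, has $t\in D_j(1)$. We work in the coupling of Proposition \ref{coupling}. By $H_j^\sigma$ we denote the variables of Lemma \ref{H} built from $Y^\sigma$, with $D$ chosen in the next proof.

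\begin{lemma}\label{local}
Assume {\rm(a1)} and fix $n,q\ge1$. Typically, the following holds for all nonconstant $p\in\Comp[z]$ and all $C\in\Comp^{n\times n}[z]$ of degree at most $q$.
\begin{enumerate}
\item[(i)] $\det F_N\not\equiv0$, and for $j\in J_L$ at most $\const(H_j^++H_j^-)$ exterior eigenvalues have level in $\mathcal I_j$.
\item[(ii)] At most $\Theta_{L,N}$ exterior eigenvalues have level outside $\bigcup_{j\in J_L}\mathcal I_j$. Here $\Theta_{L,N}$ does not depend on $p$ or $C$, and is tight in $N$ for each $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma$ and multiply \eqref{schur} over the roots $z$ of $\sigma p(z)=\lambda$. This gives
\begin{equation}\label{resultant}
\prod_{\sigma p(z)=\lambda}\det(\sigma F_N(z))=\det(\sigma W'-\lambda)^{\deg p}\;\Psi(\lambda,S^\sigma(\lambda)).
\end{equation}
By the theorem on symmetric functions, $\Psi(\lambda,S)$ is a polynomial of degree at most some $D_0=D_0(n,q)$. It is nonzero, since its top part in $S$ is $(\det S)^{\deg p}$. The left-hand side is a resultant. It vanishes identically if $\det F_N$ does, and otherwise its zeros are the values of $\sigma p$ at the eigenvalues, with multiplicities. Let $D=2D_0$. We omit $\sigma$ from $S$, $g$ and $H_j$.

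(i) Put $v=\kappa/\kappa_j$ and $G=\sqrt{2N\kappa_j}\,g$. Since $S=g+(1+\kappa)^{-1}I_n$,
\begin{equation}\label{PsiPhi}
(1+\kappa)^{D_0}\Psi(\Lambda(\kappa),S)=\Phi(v,G)=\Phi_j[Y_N^\sigma](t)
\end{equation}
for a nonzero polynomial $\Phi$ of degree at most $D$. Typically $H_j\le d_j/8$ for all $j\in J_L$, so Lemma \ref{H}(i) applies to $Y_N^\sigma$. Also, the first factor on the right of \eqref{resultant} has no zeros for $t\in D_j(1)$. This proves (i). In the rest of the proof the constants may depend on $L$.

(ii) \emph{Low levels.} Use \eqref{PsiPhi} with $j=L$ and normalise $\Phi$. In the variable $w=1/(1+\kappa)$, the exterior eigenvalues of level at most $L$ and the image of $\mathcal I_L$ lie in a disc $\{|w|\le1-2\delta\}$ with $\delta=\delta(L)>0$. For $|w|\le1-\delta/2$, the point $\lambda=w+1/w$ stays away from $[-2,2]$. There
$$
g=\sigma W^0-(s^\sigma-m)I_n-(B^\top R^\sigma B-s^\sigma I_n),
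$$
and, given $W'$, the last term is $O(N^{-1/2})$ in $L^2$. By (F3) and Cauchy's formula, $\sup_{|w|\le1-\delta}\sqrt N\norm g$ is tight. So $w^D\Phi(v,G)$ is analytic on $\{|w|<1-\delta\}$, with a tight bound independent of $\Phi$. By Lemma \ref{H}(i) its modulus is at least $2^{-D}e^{-H_L}$ somewhere on the image of $\mathcal I_L$. Now apply \eqref{jensen}.

\emph{High levels.} Let $j=\max J_L$, so that $\nu_j\in[e^{3L},e^{3L+3}]$. Introduce the variables
$$
\tilde\lambda=\frac{\lambda-2}{\kappa_j^2}=\frac{v^2}{1+\kappa_jv},\qquad\widetilde S=\frac{S-I_n}{\kappa_j}=\frac G{\sqrt{2\nu_j}}-\frac v{1+\kappa_jv}I_n.
$$
The eigenvalues of level at least $j$ have $|\tilde\lambda|\le1$. Up to a constant factor, $\Psi=\widetilde\Psi(\tilde\lambda,\widetilde S)$, where $\widetilde\Psi$ has a unit coefficient vector. The linear map $\widetilde\Psi\mapsto\Phi$ given by \eqref{PsiPhi} is injective for, and continuous in, $(\kappa_j,\nu_j)\in[0,1]\times[e^{3L},e^{3L+3}]$. So the norm of $\Phi$ is bounded below. By Lemma \ref{H}(i), $|\widetilde\Psi(\tilde\lambda,\widetilde S(\tilde\lambda))|\gtrsim e^{-H_j}$ at some $\tilde\lambda\in[\frac13,3]$.

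Let $\tilde\mu_i$ be the eigenvalues of $\sigma W'$ in the variable $\tilde\lambda$; they satisfy $\tilde\mu_i\le Le^{-2L}$. Let $\Pi(\tilde\lambda)=\prod_{|\tilde\mu_i|\le5}(\tilde\lambda-\tilde\mu_i)$. Then $\deg\Pi\lesssim N\kappa_j^2\IM s^\sigma(2+\ii\kappa_j^2)$, which is tight by (F1), and $|\Pi|\ge4^{-\deg\Pi}$ on $[\frac13,3]$. Let $\tilde\lambda_0$ correspond to $t=j$. The spectral decomposition of $W'$ gives
$$
\Vert\widetilde S(\tilde\lambda)-\widetilde S(\tilde\lambda_0)\Vert\le|\tilde\lambda-\tilde\lambda_0|\,\max_i\frac{|\tilde\mu_i-\tilde\lambda_0|}{|\tilde\mu_i-\tilde\lambda|}\;|\tr\widetilde S'(\tilde\lambda_0)|.
$$
Both $\widetilde S(\tilde\lambda_0)$ and $\widetilde S'(\tilde\lambda_0)$ are $O(e^{H_j})$, by Lemma \ref{H}(i). Hence $\Pi^{D_0}\widetilde\Psi(\tilde\lambda,\widetilde S)$ is analytic on $\{|\tilde\lambda|<4\}$, with a tight bound independent of $\widetilde\Psi$. By \eqref{jensen} the number of its zeros in $\{|\tilde\lambda|\le3\}$ has a tight bound too. The first factor on the right of \eqref{resultant} adds at most $q\deg\Pi$ zeros.
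\end{proof}

\begin{theorem}\label{upper}
Assume {\rm(a1)} and fix $n,q\ge1$. With probability tending to one,
$$
\NN_N\le\const(n,q)\log N
$$
simultaneously for all nonconstant $p\in\Comp[z]$ and all $C\in\Comp^{n\times n}[z]$ of degree at most $q$.
\end{theorem}

\begin{proof}
By Lemma \ref{local}, typically $\NN_N\le\Theta_{L,N}+\const\sum_{0\le j\le T}(H_j^++H_j^-)$ for all $p$ and $C$. By the ergodic theorem the sum divided by $T$ converges in probability to $2\Ex H_0$, which depends only on $n$ and $q$. Let $N\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{remark}
In Theorem \ref{upper} the coefficients may depend on $W_N$. It is then essential that the perturbation acts in a fixed corner. Indeed, $e_1$ is almost surely cyclic for a GOE matrix, so a suitable rank one perturbation $e_1u^\top$ produces any prescribed spectrum.
\end{remark}

We come to the main theorem. For a branch $b$ put
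$$
\tau_{b,k}=\min\Big(\frac13,\frac1{2r_{b,k}+1}\Big)\quad(1\le k\le n),\qquad\tau_{b,0}=0,\qquad\tau_{b,n+1}=\frac13.
$$

\begin{theorem}\label{main}
Let $F_N$ be given by \eqref{model}. Assume {\rm(a1)} and
\begin{itemize}
\item[(a2)] $n$, the nonconstant $p\in\Comp[z]$ and $C\in\Comp^{n\times n}[z]$ are deterministic and do not depend on $N$.
\end{itemize}
If $r_{b,1}\le1$ for every branch $b$, then $\NN_N$ is tight. Otherwise, in probability,
$$
\frac{\NN_N}{\log N}\longrightarrow\gamma:=\sum_b\sum_{k=1}^n(\tau_{b,k+1}-\tau_{b,k})\,\rho_{\pi/4}(P_{b,k})>0.
$$
Suppose in addition that
\begin{itemize}
\item[(a3)] $p$ and $C$ have real coefficients.
\end{itemize}
If $r_{b,1}\le1$ for every real branch $b$, then $\NN_N^\Real$ is tight. Otherwise, in distribution,
$$
\frac{\NN_N^\Real-\gamma^\Real\log N}{\sqrt{\log N}}\longrightarrow\mathrm N(0,\varsigma^2),\qquad\gamma^\Real:=\sum_{b\ \mathrm{real}}\sum_{k=1}^n(\tau_{b,k+1}-\tau_{b,k})\,\rho_0(P_{b,k})>0,
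$$
where $\varsigma^2>0$ depends only on $p$ and $C$. If for each sign $\sigma$ the real branches have altogether at most one edge exponent greater than $1$, then $\varsigma^2=2(1-2/\pi)\gamma^\Real$.
\end{theorem}

\begin{proof}
\emph{I: The dominant minor.}
Fix a branch $b$ with sign $\sigma$, drop it from the notation and put $t_k=\tau_k\log N$. Fix $k\in\{0,\dots,n\}$ with $\tau_k<\tau_{k+1}$. Consider the integers $j$ with
$$
d_j^*:=\min(j-t_k,\ t_{k+1}-j)\ge L,
$$
and let $\mathcal J$ be the union of the corresponding intervals $\mathcal I_j$. These $j$ belong to $J_L$, and $d_j^*\le d_j$. The map $t\mapsto z(e^{-t})$ is injective, and typically $\det(\sigma W'-\Lambda(\kappa))\neq0$ on the discs $D_j(1.1)$. By \eqref{schur} and \eqref{smith}, the eigenvalues on the branch $b$ with $t$ in these discs correspond, with multiplicities, to the zeros of
$$
f_N(t)=\frac{\det\big(\diag(y_1,\dots,y_n)+U(\kappa)^\top Y_N^\sigma(t)V(\kappa)\big)}{y_{k+1}\cdots y_n},\qquad y_i=\sqrt{2N}\,\kappa^{r_i+1/2}.
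$$
We have $y_i=0$ if $r_i=\infty$, which is possible only for $i\le k$. Otherwise
$$
|y_i|=\sqrt2\exp\Big(\big(r_i+\tfrac12\big)\Big(\frac{\log N}{2r_i+1}-\RE t\Big)\Big).
$$
Thus on $D_j(1.1)$ we get $|y_i|\lesssim e^{-d_j^*/2}$ for $i\le k$, and $|y_i|^{-1}\lesssim e^{-d_j^*/2}$ for $i>k$. Also, $U(\kappa)$ and $V(\kappa)$ differ from $U(0)$ and $V(0)$ by $O(e^{-j/a})$. Let $f=P_{b,k}(Y^\sigma)$, with $P_{b,0}=1$. Dividing the last $n-k$ rows by the $y_i$ and using Proposition \ref{coupling}, we find
\begin{equation}\label{close}
|f_N-f|\lesssim e^{nH_j-cd_j^*}\quad\text{on }D_j(1.1),
\end{equation}
with some $c\in(0,1)$. Here Lemma \ref{H} is applied with all the edge minors of $(p,C)$. Typically $H_j\le cd_j^*/(2n+4)$ for all the $j$ in question. Then the bound in \eqref{close} is smaller than both $\frac18e^{-H_j}$ and $e^{-cL/2}$. In particular, for $k=0$ the function $f_N$ has no zeros in these discs.

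\emph{II: Matching the zeros.}
Let $k\ge1$ and consider the rectangle $\mathcal J+\ii[-\frac\pi4,\frac\pi4]$. On its horizontal sides $|f_N-f|<|f|$, by Lemma \ref{H}(ii). Almost surely $f$ has no zeros on a given vertical side, by Proposition \ref{gauss}(i). By stationarity, typically $|f|>e^{-cL/2}$ on both vertical sides. Rouch\'e's theorem shows that $f_N$ has $Z^{\pi/4}_{P_{b,k}}(Y^\sigma;\mathcal J)$ zeros in the rectangle.

Further, $|f'|\lesssim e^{nH_j}$ on $D_j(1)$ and $j\ge d_j^*$. So $|f|\ge\frac12e^{-H_j}$, and hence $f_N\neq0$, within distance $2e^{-j}$ of $\mathcal I_j\pm\ii\pi/4$. By \eqref{sector}, the zeros of $f_N$ in the rectangle are exactly the exterior eigenvalues on the branch $b$ with level in $\mathcal J$.

Under (a3), such an eigenvalue is real if and only if $b$ and $t$ are real. For a real branch $f_N$ is real on $\mathcal J$, and by Lemma \ref{H}(iii) it has $Z^0_{P_{b,k}}(Y^\sigma;\mathcal J)$ zeros there.

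\emph{III: Conclusion.}
For each branch, the sets $\mathcal J$ leave out only $O(L)$ of the intervals $\mathcal I_j$ meeting $[0,T]$. By Lemma \ref{local}, the number of exterior eigenvalues not counted in part II is typically bounded by a variable which is tight for fixed $L$. The omitted zeros of the Gaussian functions have mean $O(L)$. Put
$$
\mathcal Z_N^\theta=\sum_b\sum_{k=1}^nZ^\theta_{P_{b,k}}\big(Y^{\sigma(b)};[\tau_{b,k}\log N,\tau_{b,k+1}\log N]\big),
$$
where $b$ runs over all branches for $\theta=\pi/4$ and over the real ones for $\theta=0$. We have shown that for each $\eps>0$ there are $M$ and couplings such that, for large $N$,
$$
\Prob\big(|\NN_N-\mathcal Z_N^{\pi/4}|>M\big)\le\eps,\quad\text{and under (a3)}\quad\Prob\big(|\NN_N^\Real-\mathcal Z_N^0|>M\big)\le\eps.
$$
The laws of $\mathcal Z_N^\theta$ do not depend on the coupling. A branch contributes an interval of positive length if and only if $r_{b,1}>1$. So the tightness and both limit theorems follow from Proposition \ref{gauss} and the positivity of \eqref{rho}.

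In the last case of the theorem, $\mathcal Z_N^0$ is a sum of at most two independent counts of zeros of a scalar Gaussian process with covariance $\sech\frac{t-t'}2$. Under $x=\tanh(t/2)$ this process has the law of $\sqrt{1-x^2}\sum_l\Gamma_lx^l$, with i.i.d.\ standard normal $\Gamma_l$. By \cite[Corollary 2.3]{MS}, the variance of the number of zeros of this series in $[-r,r]$ equals $2(1-2/\pi)$ times its mean, up to $O(1)$ as $r\to1$. By stationarity this gives $\varsigma^2$.
\end{proof}

\begin{remark}
The threshold $2$ may be replaced by $\norm{W_N}$ in the definition of $\NN_N^\Real$. By (F4) and the high-level estimate in the proof of Lemma \ref{local}, this changes the count by a tight quantity. Thus the eigenvalues do leave the spectrum of $W_N$. They lie at distances of order $N^{-2\tau}$ from the edge, with $\tau$ spread over the intervals $(\tau_{b,1},\frac13)$, so they are not seen by limit theorems for outliers at a fixed distance.
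\end{remark}

\section{Matrices and linear pencils}\label{sMat}

Let $E_k$ be the mean number of real eigenvalues of a $k\times k$ pencil whose two coefficients have independent standard normal entries, with $E_0=0$. By \cite{EKS},
$$
E_k=\sqrt\pi\,\frac{\Gamma((k+1)/2)}{\Gamma(k/2)},\qquad k\geq1.
$$

\begin{theorem}\label{matrix}
Assume {\rm(a1)} and
\begin{itemize}
\item[(a2.1)] $p(z)=z$ and $C\in\Real^{n\times n}$ is a fixed matrix, having $w_l^\sigma$ Jordan blocks of size at least $l$ with eigenvalue $\sigma=\pm1$.
\end{itemize}
If $w_2^+=w_2^-=0$, then $\NN_N$ and $\NN_N^\Real$ are tight. Otherwise both limit theorems of Theorem \ref{main} hold, with
\begin{equation}\label{gmatrix}
\gamma^\Real=\frac1\pi\sum_{\sigma}\sum_{l\ge2}\frac{E_{w_l^\sigma}}{4l^2-1}.
\end{equation}
If moreover $w_2^\pm\le1$, then $\gamma=\sqrt2\,\gamma^\Real$ and $\varsigma^2=2(1-2/\pi)\gamma^\Real$.
\end{theorem}

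\begin{proof}
There are two branches, both real, with $K(\kappa)=(\sigma C-I_n)-\kappa I_n$ and $a=1$. The nonzero edge exponents are the sizes of the Jordan blocks of $C$ at $\sigma$. Suppose $r_k\ge2$, and let $u$ and $v$ be among the first $k$ columns of $U$ and $V$, respectively. By \eqref{smith}, $u^\top K$ and $Kv$ are $O(\kappa^2)$. Hence
$$
u(0)^\top(\sigma C-I_n)=0,\qquad(\sigma C-I_n)v'(0)=v(0),
$$
and so $u(0)^\top v(0)=0$. By orthogonal invariance, the polynomial $P_{b,k}(G_1+xG_2)$ has, up to a constant factor, the law of the determinant of an off-diagonal $k\times k$ block of $G_1+xG_2$. Therefore $\rho_0(P_{b,k})=E_k/2\pi$.

For $l\ge2$ the interval $(\frac1{2l+1},\frac1{2l-1})$ has length $2/(4l^2-1)$ and lies in $(\tau_k,\tau_{k+1})$ with $k=w_l^\sigma$. This gives \eqref{gmatrix}. For $k=1$ the only root in \eqref{rho} is real, so $\rho_{\pi/4}=\sqrt2\rho_0$.
\end{proof}

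\begin{example}
If $C$ is a single Jordan block of size $r\ge2$ with eigenvalue $1$, then
$$
\gamma^\Real=\frac{r-1}{3\pi(2r+1)},
$$
and asymptotically a fraction $1/\sqrt2$ of the exterior eigenvalues are real. For $r=2$ the constant is $1/(15\pi)$. So the order $\log N$ in Theorem \ref{upper} is attained by adding $1$ to three entries of $W_N$.
\end{example}

\begin{example}
Products $(H\oplus I_{N-n})W_N$ with diagonal $H$ were considered in \cite[Section 4]{PW}. For any fixed invertible $H\in\Real^{n\times n}$, the eigenvalues of the product are those of \eqref{model} with $p(z)=z$ and $C(z)=z(I_n-H^{-1})$. On both branches
$$
K(\kappa)=\Lambda(\kappa)\Big(\tfrac12I_n-H^{-1}-\psi(\kappa)I_n\Big),\qquad\psi(\kappa)=\frac{1+\kappa}{\Lambda(\kappa)}-\frac12=\frac\kappa2+O(\kappa^2).
$$
The proof of Theorem \ref{matrix} applies, with $w_l^+=w_l^-$ counting the Jordan blocks of $H$ with eigenvalue $2$. In particular, $\NN_N$ is tight for every diagonalisable $H$.
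\end{example}

\begin{example}
For a pencil the limiting determinant may vanish identically. Take $p(z)=z$ and $C(z)=\begin{bmatrix}z&-1\\1&0\end{bmatrix}$. On both branches $\det K\equiv0$ and $K(0)\ne0$, so the edge exponents are $\infty$ and $0$. Theorem \ref{main} gives $\gamma^\Real=1/(3\pi)$.
\end{example}

\section{A random quadratic matrix polynomial}\label{sQ}

In \cite[Section 5]{PW} the off-diagonal part of the stiffness matrix of the problem \verb|acoustic_wave_1d| from \cite{NLEVP} is replaced by a Wigner matrix. Keeping the impedance $\zeta$ of that problem, and placing the boundary node first, one obtains
\begin{equation}\label{wave}
Q_N(z)=-4\pi^2\Big(I_N-\frac12e_1e_1^\top\Big)z^2+\frac{2\pi\ii}\zeta e_1e_1^\top z+2I_N-e_1e_1^\top-W_N.
\end{equation}
Here $z$ is a frequency, so purely imaginary eigenvalues describe modes which do not oscillate.

\begin{theorem}\label{acoustic}
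Assume {\rm(a1)}, fix $\zeta>0$ and let $\mathcal O_N$ be the number of nonzero purely imaginary eigenvalues of \eqref{wave}. If $\zeta\ne1$, then $\mathcal O_N$ is tight. If $\zeta=1$, then, in distribution,
$$
\frac{\mathcal O_N-\frac2{21\pi}\log N}{\sqrt{\log N}}\longrightarrow\mathrm N\Big(0,\ \frac4{21\pi}\Big(1-\frac2\pi\Big)\Big).
$$
\end{theorem}

\begin{proof}
The polynomial $-Q_N(\ii x/2\pi)$ has the form \eqref{model} with $n=1$, $p(x)=2+x^2$ and $C(x)=1+x/\zeta+x^2/2$. Every real eigenvalue $x\neq0$ is exterior, so $\mathcal O_N=\NN_N^\Real$. The real branches are $\sigma=1$, $x=\pm\kappa/\sqrt{1+\kappa}$, and on them
$$
K(\kappa)=\pm\frac\kappa{\zeta\sqrt{1+\kappa}}+\frac{\kappa^2}{2(1+\kappa)}-\kappa.
$$
The edge exponent is $1$, unless $\zeta=1$ and the sign is $+$. In that case $K(\kappa)=-\kappa^3/8+O(\kappa^4)$ and the exponent is $3$. Theorem \ref{main} then applies with $\gamma^\Real=\frac1{2\pi}(\frac13-\frac17)=\frac2{21\pi}$.
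\end{proof}

\begin{remark}
The limiting eigenvalue equation in \cite[Section 5]{PW} is that of \eqref{wave} with $\zeta=1$, while the polynomial displayed there has no factor $\ii$ in its linear term. For that real variant, $x=2\pi z$ leads to $p(x)=2-x^2$ and $C(x)=1-x-x^2/2$. Then $K(\kappa)=(-1\pm\ii)\kappa+O(\kappa^2)$ for $\sigma=1$ and $K(0)=\pm2$ for $\sigma=-1$, so $\NN_N$ is tight.
\end{remark}

\end{document}
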